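# Near-Optimal Spectral Majorization for Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral descent trains a Restricted Boltzmann Machine (RBM) by minimizing a quadratic upper bound in the Schatten-∞ norm. With $M$ visible and $J$ hidden units, the known bound has constant $MJ$. We first show that the best weight-independent constant is $MJ/3$. We then determine how the constant depends on the weights. Let $r=\min(M,J)$, and consider weight matrices with spectral norm at most $4(1+\varepsilon)$ and entries below an absolute constant. For mean-centered steps and large $r$, the optimal constant is $\min\{MJ,\ r+r^2\varepsilon^2\}$ up to a factor $O(\log^3 r)$. The upper bound holds for all biases and for steps of any length. In particular, the constant remains nearly linear in the size of the smaller layer at the phase transition $\|\mathbf W\|_{S_\infty}=4$.

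## 1 Introduction

The step that a majorization-minimization method can safely take is inversely proportional to the constant in its upper bound. Carlson, Cevher and Carin [2015a, Theorem 3] bounded the RBM log partition function in the spectral norm with constant $MJ$, and derived Stochastic Spectral Descent from this bound. Their theorem certifies the step size $1/MJ$, whereas their experiments use $1/\sqrt{MJ}$. To our knowledge, later bounds for binary RBMs are still of order $MJ$.

The constant measures the fluctuations of the bilinear statistic $\boldsymbol v^T\mathbf U\boldsymbol h$. For weak interactions these can be controlled by functional inequalities for Ising models. However, an RBM starts to learn a mode of the data when a singular value of $\mathbf W$ reaches about 4, where the model has a phase transition [Bachtis et al., 2024]. The constants in those inequalities diverge at such a point.

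*We show that the spectral-norm constant of a centered step does not share this divergence, apart from logarithms.* The table summarizes our results. The last two rows assume the entry bound of Theorem 2 and omit absolute constants and logarithms.

| Result | Weights | Step | Constant |
|---|---|---|---|
| Carlson et al. [2015a] | any | biases fixed | $MJ$ |
| Theorem 1 (sharp) | any | biases fixed | $MJ/3$ |
| Corollary 1 | spectral norm $\le4$ | biases fixed | $(M+J)\sqrt r$ |
| Theorems 2 and 3 (sharp up to logarithms) | spectral norm $\le 4(1+\varepsilon)$ | centered | $\min\{MJ,\ r+r^2\varepsilon^2\}$ |

## 2 Preliminaries and Model Definitions

### 2.1 Notation

We write $\|\cdot\|=\|\cdot\|_{S_\infty}$ for the spectral norm, $\|\cdot\|_{S_1}$ for the trace norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The Euclidean norm is $|\cdot|$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Throughout,
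$$r=\min(M,J),\qquad \ell=1+\log r .$$

### 2.2 Restricted Boltzmann Machines

An RBM with parameters $\boldsymbol\theta=\{\boldsymbol b,\boldsymbol c,\mathbf W\}$ is the distribution
$$p_{\boldsymbol\theta}(\boldsymbol v,\boldsymbol h)=\exp\big(\boldsymbol v^T\boldsymbol c+\boldsymbol h^T\boldsymbol b+\boldsymbol v^T\mathbf W\boldsymbol h-f(\boldsymbol\theta)\big)$$
on $\{0,1\}^M\times\{0,1\}^J$. Its means are $\bar{\boldsymbol v}$ and $\bar{\boldsymbol h}$. The negative log-likelihood is $F=f-g$, where the convex function $g$ is the data average of $\log\sum_{\boldsymbol h}\exp(\boldsymbol v^T\boldsymbol c+\boldsymbol h^T\boldsymbol b+\boldsymbol v^T\mathbf W\boldsymbol h)$.

A step $\mathbf U$ with offsets $\boldsymbol v_0,\boldsymbol h_0$ moves the parameters to
$$\boldsymbol\theta'=\{\boldsymbol b-\mathbf U^T\boldsymbol v_0,\ \boldsymbol c-\mathbf U\boldsymbol h_0,\ \mathbf W+\mathbf U\}.$$
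Zero offsets leave the biases fixed. We call the step *centered* if the offsets are $\bar{\boldsymbol v},\bar{\boldsymbol h}$. With $X=(\boldsymbol v-\boldsymbol v_0)^T\mathbf U(\boldsymbol h-\boldsymbol h_0)$, the quantity to be bounded is
$$R(\mathbf U;\boldsymbol v_0,\boldsymbol h_0):=f(\boldsymbol\theta')-f(\boldsymbol\theta)-\langle\nabla f(\boldsymbol\theta),\boldsymbol\theta'-\boldsymbol\theta\rangle=\log\mathbb E_{p_{\boldsymbol\theta}}e^{X-\mathbb EX}.\tag{1}$$
In this notation, the bound of Carlson et al. is $R(\mathbf U;0,0)\le\frac{MJ}2\|\mathbf U\|^2$.

## 3 Learning Restricted Boltzmann Machines

### 3.1 Upper bounds on the log partition function, $f(\boldsymbol\theta)$

We begin with the best bound that ignores the weights.

**Theorem 1.** *For every RBM and every $\mathbf U$,*
$$R(\mathbf U;0,0)\le\frac{MJ}{6}\|\mathbf U\|^2 .$$
*The coefficient cannot be reduced when $M$ and $J$ are multiples of 3.*

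*Proof.* See Supplemental Section A.1. □

Any gain in order must therefore depend on $\mathbf W$. The next theorem is our main result.

**Theorem 2.** *There are absolute constants $C,w_0>0$ with the following property. For any RBM, put*
$$\varepsilon=\max\{0,\ \|\mathbf W\|/4-1,\ \|\mathbf W\|_{\max}-w_0\}.$$
*Then for every $\mathbf U\in\mathbb R^{M\times J}$,*
$$R(\mathbf U;\bar{\boldsymbol v},\bar{\boldsymbol h})\le Cr\big(\ell^2\|\mathbf U\|^2+\ell^{3/2}\varepsilon\|\mathbf U\|\big),\tag{2}$$
*and also*
$$R(\mathbf U;\bar{\boldsymbol v},\bar{\boldsymbol h})\le\frac L2\|\mathbf U\|^2,\qquad L=\min\{MJ,\ C(r\ell^2+r^2\varepsilon^2\ell^3)\}.\tag{3}$$

*Proof.* See Supplemental Sections A.2–A.6. □

Nothing is assumed about the biases or about $\mathbf W+\mathbf U$.

The proof has three parts. First, up to the transition, the $i$-th largest eigenvalue of the covariance of the units is $O(\sqrt{r/i})$, so only a few directions fluctuate strongly. Second, stochastic localization converts this eigenvalue profile into a variance bound for bilinear statistics. Third, a model beyond the transition is written as a mixture of models that are not beyond it.

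The dependence on $M$, $J$ and the spectral norm in (3) is optimal up to the logarithms.

**Theorem 3.** *Let $r\ge2$ and $\varepsilon\ge0$. There is an RBM with $\|\mathbf W\|\le4(1+\varepsilon)$ and $\|\mathbf W\|_{\max}\le24/r$ for which any bound $R(\mathbf U;\bar{\boldsymbol v},\bar{\boldsymbol h})\le\frac{L'}2\|\mathbf U\|^2$, valid for all $\mathbf U$, has*
$$L'\gtrsim\min\{MJ,\ r+r^2\varepsilon^2\}.$$

*Proof.* See Supplemental Section B. □

Theorem 2 also gives a bound for arbitrary offsets.

**Corollary 1.** *Let $\varepsilon$ and $L$ be as in Theorem 2. Put $\gamma=\max\{0,1-\|\mathbf W\|/4\}$ and $\chi=\min\{\sqrt r,1/\gamma\}+r\ell\varepsilon(1+\varepsilon)$. Then*
$$R(\mathbf U;\boldsymbol v_0,\boldsymbol h_0)\lesssim\Big(L+\chi\big(|\boldsymbol v_0-\bar{\boldsymbol v}|^2+|\boldsymbol h_0-\bar{\boldsymbol h}|^2\big)\Big)\|\mathbf U\|^2 .$$
*In particular, if $\varepsilon=0$, the step with fixed biases has constant $O\big(r\ell^2+(M+J)\min\{\sqrt r,1/\gamma\}\big)$.*

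*Proof.* See Supplemental Section A.7. □

### 3.2 Majorization bounds on $F(\boldsymbol\theta)$

Since $g$ lies above its tangent planes, (3) gives, for a centered step,
$$F(\boldsymbol\theta')\le F(\boldsymbol\theta)+\langle\mathbf G,\mathbf U\rangle+\frac L2\|\mathbf U\|^2,\qquad \mathbf G=\nabla_{\mathbf W}F-(\nabla_{\boldsymbol c}F)\bar{\boldsymbol h}^T-\bar{\boldsymbol v}(\nabla_{\boldsymbol b}F)^T.\tag{4}$$

### 3.3 Centered spectral descent

Let $\mathbf G=\mathbf P\boldsymbol\Sigma\mathbf Q^T$ be a compact singular value decomposition. By duality of the trace and spectral norms, the right side of (4) is minimized by
$$\mathbf U=-\frac{\|\mathbf G\|_{S_1}}{L}\mathbf P\mathbf Q^T .$$
This step decreases $F$ by at least $\|\mathbf G\|_{S_1}^2/2L$.

When $\varepsilon\le r^{-1/2}$, the certified step size is $1/L\gtrsim1/(r\ell^3)$. Up to logarithms, this is $\max(M,J)$ times the previously certified size, and it is at least the empirical choice $1/\sqrt{MJ}$.

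### 3.4 Discussion of potential issues

**The role of centering.** At $\boldsymbol\theta=0$ and $\mathbf U=\mathbf 1\mathbf 1^T/\sqrt{MJ}$, the variance of $\boldsymbol v^T\mathbf U\boldsymbol h$ exceeds $(M+J)/16$. A constant depending only on $r$ is therefore impossible with fixed biases. Corollary 1 gives the cost of centering at estimated means.

**Constants and large weights.** We have not computed $C$ or $w_0$, and the proof takes $w_0$ small. Since $w_0$ does not shrink with the dimensions, the entry condition holds for large matrices of bounded norm whose weight is spread over many entries. For $M\asymp J$ and a norm well above 4, Theorem 3 shows that no quadratic bound in terms of the norm improves the order $MJ$.

**Gradient noise.** The decrease in Section 3.3 is for exact gradients. We do not analyze Contrastive Divergence.

## 4 Related Work

Spectral descent was extended to other models by Carlson et al. [2015b, 2016] and Fan [2017], with constants of order $MJ$ for the binary RBM. Centered updates come from Montavon and Müller [2012] and the enhanced gradient of Cho et al. [2013]. Our contribution is the bound for these updates.

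Concentration of bilinear statistics in Ising models is known under Dobrushin-type conditions [Daskalakis et al., 2017; Gheissari et al., 2018; Adamczak et al., 2019]. The spectral condition of Bauerschmidt and Bodineau [2019] and Eldan et al. [2022] asks that the interaction matrix have spectral width below one. For an RBM this means $\|\mathbf W\|<2$. Chen et al. [2025] reach width one, and Galanis et al. [2026] study the critical window around it. Our Gaussian mixture decompositions are of the kind used in this line of work. At a mean-field critical point on $n$ spins, the Poincaré constant has order $\sqrt n$. Applied directly to a bilinear statistic, even an optimal Poincaré inequality thus gives variance $n^{3/2}$, where Theorem 2 gives $n\log^2n$.

Lemma 1 below is a Bochner identity of the type introduced by Boudou et al. [2006]. Wang [2026] combines this method with a two-spin estimate, and his argument is the closest precedent we know for Lemma 2. The Poincaré inequality in Lemma 3(i) is only a tool, and we claim no novelty for it. What we need from Lemma 2 are the terms that survive when the gap closes.

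Lemma 5 adapts a strategy from the thin-shell problem for log-concave measures: the $H^{-1}$ inequality of Barthe and Klartag [2020], estimated by stochastic localization [Eldan, 2013] as in Klartag and Lehec [2022]. Chen and Klartag [2026] prove the sharp inequality in that setting. Those results require log-concavity and do not apply directly to RBMs.

## 5 Discussion

For weights with small entries, the spectral-norm constant of a centered step is nearly linear in the smaller layer until $\|\mathbf W\|$ exceeds 4 by about $r^{-1/2}$. It then grows quadratically in the excess until it reaches order $MJ$. We do not know whether the logarithms or the term $\|\mathbf W\|_{\max}-w_0$ can be removed from Theorem 2.

---

# Supplemental Material

## A Proofs of the Upper Bounds

We drop boldface in the proofs.

### A.1 Proof of Theorem 1

Fix two states $(v,h)$ and $(v',h')$. Give visible unit $m$ the type $i_m=0,1,2$ when $(v_m,v'_m)=(1,0),(1,1),(0,1)$ respectively. Define hidden types $i'_j$ in the same way. Checking the nine cases gives
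$$v_mh_j-v'_mh'_j=\tfrac2{\sqrt3}\cos\big(\tfrac\pi3(i_m+i'_j)-\tfrac\pi6\big).$$
Units that are off in both states give zero rows or columns. By the cosine addition formula, $vh^T-v'h'^T=\frac2{\sqrt3}PQ^T$, where all rows of $P\in\mathbb R^{M\times2}$ and $Q\in\mathbb R^{J\times2}$ have length at most one. Hence
$$\|vh^T-v'h'^T\|_{S_1}\le\tfrac2{\sqrt3}\|P\|_F\|Q\|_F\le\sqrt{4MJ/3}.$$
So $v^TUh$ ranges over an interval of length at most $\sqrt{4MJ/3}\,\|U\|$. Hoeffding's lemma applied to (1) gives the bound.

For sharpness, take sets $S$ and $T$ of $M/3$ visible and $J/3$ hidden units, and use the negative energy
$$t\Big(\sum_{m\in S}v_m+\sum_{j\in T}h_j+\sum_{m\notin S,\,j\notin T}(2v_m-1)(2h_j-1)\Big).$$
As $t\to\infty$, the model tends to the uniform law on $(\mathbf 1,\mathbf 1)$ and $(\mathbf 1_S,\mathbf 1_T)$. In the bases of normalized block indicators,
$$\mathbf 1\mathbf 1^T-\mathbf 1_S\mathbf 1_T^T=\frac{\sqrt{MJ}}3\begin{pmatrix}0&\sqrt2\\ \sqrt2&2\end{pmatrix},$$
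which has trace norm $\sqrt{4MJ/3}$. For a dual matrix $U$ of unit norm, $\operatorname{Var}(v^TUh)\to MJ/3$. This variance is the second derivative of $s\mapsto R(sU;0,0)$ at zero. □

### A.2 Calculus on Ising models

An Ising model is a law on sign vectors proportional to $\exp(\frac12z^TKz+q^Tz)$, where $K$ is symmetric with zero diagonal. Call it *admissible* if
$$-2I\preceq K\preceq I,\qquad\|K\|_{\max}\le\alpha .$$
The field $q$ is arbitrary. The absolute constant $\alpha\le1$ is fixed at the end of the proof of Lemma 2, and until then implied constants do not depend on it. Admissibility gives $\sum_lK_{kl}^2\le4$, which we use repeatedly. All models in Sections A.2–A.5 are admissible.

Set
$$\eta_k=(Kz+q)_k,\qquad\tau_k=\tanh\eta_k,\qquad\sigma_k=\operatorname{sech}\eta_k,\qquad\rho_k=e^{-z_k\eta_k}.$$
Every function splits as $\varphi=\varphi^{[k]}+z_k\partial_k\varphi$, where $\varphi^{[k]}$ and $\partial_k\varphi$ do not depend on $z_k$. If $z^k$ denotes $z$ with spin $k$ flipped, the product rule is
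$$\partial_k(\varphi\psi)=\varphi^{[k]}\partial_k\psi+\psi^{[k]}\partial_k\varphi=\varphi\,\partial_k\psi+\psi(z^k)\,\partial_k\varphi .$$

Let $\mathbb E_k$ be expectation given all spins but $z_k$. Direct calculation gives
$$\mathbb E_k[\rho_k\varphi]=\sigma_k\varphi^{[k]},\quad\mathbb E_k[z_k\rho_k\varphi]=\sigma_k\partial_k\varphi,\quad\mathbb E_k\rho_k^2=1,\quad\mathbb E_k[z_k\rho_k^2]=-\tau_k.\tag{5}$$
By Cauchy–Schwarz,
$$\sigma_k^2(\varphi^{[k]})^2\le\mathbb E_k\varphi^2,\qquad\sigma_k^2(\partial_k\varphi)^2\le\mathbb E_k\varphi^2.\tag{6}$$
Flipping $z_l$ moves $\eta_k$ by $2|K_{kl}|\le2$. It therefore changes $\sigma_k$ by a bounded factor, and
$$|\partial_l\sigma_k|\lesssim|K_{kl}|\sigma_k,\qquad|\partial_l\tau_k|\le|K_{kl}|,\qquad K_{kl}\,\partial_l\tau_k\gtrsim K_{kl}^2\sigma_k^2.\tag{7}$$
The Dirichlet form is
$$\mathcal E(\varphi)=\sum_k\mathbb E\,\sigma_k^2(\partial_k\varphi)^2=\sum_k\mathbb E\operatorname{Var}(\varphi\mid z_{-k}).$$

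A *vector field* is a family $\xi=(\xi_k)$ in which $\xi_k$ does not depend on $z_k$. Define $\operatorname{div}\xi=\sum_kz_k\rho_k\xi_k$. By (5),
$$\mathbb E[\varphi\operatorname{div}\xi]=\sum_k\mathbb E[\sigma_k\xi_k\,\partial_k\varphi].\tag{8}$$

For $k\ne l$, the conditional law of $(z_k,z_l)$ given the other spins is $Z_{kl}^{-1}\exp(K_{kl}z_kz_l+\eta_k'z_k+\eta_l'z_l)$. Here $\eta'_k=\eta_k-K_{kl}z_l$ and $\eta'_l=\eta_l-K_{kl}z_k$. Multiplying this law by $\rho_k\rho_l$ leaves $Z_{kl}^{-1}e^{-K_{kl}z_kz_l}$. Put $T_{kl}=\tanh K_{kl}$ and $w_{kl}=4\cosh(K_{kl})/Z_{kl}$. Then
$$\mathbb E[\rho_k\rho_l\varphi]=\mathbb E\big[w_{kl}\,\big((1-T_{kl}z_kz_l)\varphi\big)^{[k][l]}\big].\tag{9}$$
The weight $w_{kl}$ does not depend on $z_k$ or $z_l$. Since $Z_{kl}\asymp\cosh\eta_k'\cosh\eta_l'$ and $\log Z_{kl}$ is 1-Lipschitz in each of $\eta_k',\eta_l'$,
$$w_{kl}\asymp\sigma_k\sigma_l,\qquad|\partial_nw_{kl}|\lesssim(|K_{nk}|+|K_{nl}|)\,w_{kl}.\tag{10}$$

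**Lemma 1.** *For a vector field $\xi$, put $u_k=\rho_k\xi_k$. Then*
$$\mathbb E(\operatorname{div}\xi)^2=\mathbb E\,u^T(I-T)u+\sum_{k\ne l}(1-T_{kl}^2)\,\mathbb E[w_{kl}\,\partial_l\xi_k\,\partial_k\xi_l].\tag{11}$$
*Consequently,*
$$\mathbb E(\operatorname{div}\xi)^2\lesssim\sum_k\mathbb E\xi_k^2+\sum_{k,l}\mathbb E\,\sigma_k\sigma_l(\partial_l\xi_k)^2,\tag{12}$$
$$\mathbb E(\operatorname{div}\xi)^2\lesssim\sum_k\big(\mathbb E\xi_k^2+\mathcal E(\xi_k)\big).\tag{13}$$

*Proof.* We have $(\operatorname{div}\xi)^2=u^T(I-T)u+\sum_{k\ne l}(z_kz_l+T_{kl})u_ku_l$. Identity (11) follows from (9), because
$$(z_kz_l+T_{kl})(1-T_{kl}z_kz_l)=(1-T_{kl}^2)z_kz_l,\qquad(z_kz_l\xi_k\xi_l)^{[k][l]}=\partial_l\xi_k\,\partial_k\xi_l .$$
Since $|K_{kl}-T_{kl}|\le|K_{kl}|^3/3$, the absolute row sums of $K-T$ are bounded, so $\|T\|\lesssim1$. Also $\mathbb Eu_k^2=\mathbb E\xi_k^2$. For (12), apply the AM–GM inequality to $\partial_l\xi_k\cdot\partial_k\xi_l$. For (13), apply it to $\sigma_l\partial_l\xi_k\cdot\sigma_k\partial_k\xi_l$. □

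### A.3 A coercivity estimate without a gap

For a function $p$, write $p_k=\partial_kp$, $p_{kl}=\partial_k\partial_lp$, $u_k=\rho_kp_k$ and $\bar u_k=\sigma_kp_k$. Define
$$\mathcal B=\mathbb E(\operatorname{div}\partial p)^2,\qquad H=\mathbb E\,u^T(I-K)u,\qquad S=\sum_{k,l}\mathbb E\,\sigma_k\sigma_lp_{kl}^2,$$
$$P=\sum_{k,l}K_{kl}^2\,\mathbb E\,\sigma_l^2p_k^2,\qquad G_d=\sum_k\mathbb E\,\tau_k^{d+1}p_k^2\quad(d=1,3).$$
All of these are nonnegative, and $G_3\le G_1$.

**Lemma 2.** *If $\alpha$ is a small enough absolute constant, then for every $p$,*
$$H+S+G_1+P+\sum_k\mathcal E(\bar u_k)\lesssim\mathcal B .$$

*Proof.* Put $\Gamma=S+G_1+P$ and $\Theta=H+S+\alpha\Gamma$. By (7), $|\partial_l\bar u_k|\lesssim\sigma_k(|p_{kl}|+|K_{kl}||p_k|)$, so
$$\sum_k\mathcal E(\bar u_k)\lesssim S+P.\tag{14}$$
Given $z_{-k}$, either $\sigma_l\gtrsim1$ for both values of $z_k$, or $|\tau_l|\gtrsim1$ for both. In the first case $\sigma_k^2\lesssim\sigma_k\sigma_l$. In the second, (6) gives $\sigma_k^2p_{kl}^2\lesssim\mathbb E_k[\tau_l^4p_l^2]$. Hence
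$$\sum_{k,l}K_{kl}^2\,\mathbb E\,\sigma_k^2p_{kl}^2\lesssim S+G_3.\tag{15}$$
Applying AM–GM to the product of $\sigma_l(|p_k|+|p_{kl}|)$ and $\sigma_k(|p_l|+|p_{kl}|)$ now gives
$$\sum_{k,l}|K_{kl}|^3\,\mathbb E\,\sigma_k\sigma_l(|p_k|+|p_{kl}|)(|p_l|+|p_{kl}|)\lesssim\alpha\Gamma.\tag{16}$$

*Step 1: $\Theta\lesssim\mathcal B+\alpha\Gamma$.* Apply (11) to $\xi=\partial p$. Its last sum is $\asymp S$. Replacing $T$ by $K$ in its first term costs at most $\sum_{k,l}|K_{kl}|^3|\mathbb Eu_ku_l|$. By (9),
$$\mathbb Eu_ku_l=\mathbb E\big[w_{kl}\big(p_k^{[l]}p_l^{[k]}-T_{kl}p_{kl}^2\big)\big],$$
so the cost is $O(\alpha\Gamma)$ by (16).

*Step 2: $G_1\lesssim\Theta+\sqrt{\Gamma\Theta}$.* For $d\in\{1,3\}$, let $\psi_k=\tau_k^dp_k$ and $\zeta_k=z_k\rho_k\psi_k$. By (5), $\mathbb E|\zeta|^2=\mathbb E|\psi|^2\le G_d$ and $\mathbb E\,\zeta^Tu=-G_d$. Since $0\preceq I-K\preceq3I$, writing $u=(I-K)u+Ku$ gives
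$$G_d\le\sqrt{3G_dH}+\Big|\sum_{k\ne l}K_{kl}\,\mathbb E\,\zeta_ku_l\Big| .$$
By (9), $\mathbb E\,\zeta_ku_l=\mathbb E[w_{kl}(\psi_k^{[l]}p_{kl}-T_{kl}\,p_l^{[k]}\partial_l\psi_k)]$. Substituting $\psi_k^{[l]}=\psi_k-z_l\partial_l\psi_k$ and $p_l^{[k]}=p_l-z_kp_{kl}$ yields
$$\mathbb E\,\zeta_ku_l=\mathbb E[w_{kl}\psi_kp_{kl}]-T_{kl}\,\mathbb E[w_{kl}\,p_l\,\partial_l\psi_k]+O\big(\mathbb E[w_{kl}|p_{kl}||\partial_l\psi_k|]\big).$$
We multiply each of the three terms by $K_{kl}$ and sum over $k,l$.

The first term contributes $O(\sqrt{G_dS})$, by Cauchy–Schwarz.

By (8), the second contributes $-\sum_k\mathbb E[\psi_k\operatorname{div}\xi^k]$. Here $\xi^k$ is the vector field with $\xi^k_l=K_{kl}T_{kl}w_{kl}p_l/\sigma_l$ and $\xi_k^k=0$. By (7) and (10),
$$|\xi_l^k|\lesssim K_{kl}^2\sigma_k|p_l|,\qquad|\partial_n\xi^k_l|\lesssim K_{kl}^2\sigma_k\big(|p_{ln}|+(|K_{nk}|+|K_{nl}|)|p_l|\big).$$
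Thus (12) gives $\sum_k\mathbb E(\operatorname{div}\xi^k)^2\lesssim\alpha^2(P+S)$, and the contribution is $O(\alpha\sqrt{G_d\Gamma})$.

For the third term, use $|\partial_l\psi_k|\lesssim|p_{kl}|+\big(|K_{kl}||\tau_k|^{d-1}+|K_{kl}|^3\big)|p_k|$ together with (16). The contribution is $O(S+\alpha\Gamma+\Xi_d)$, where
$$\Xi_d=\sum_{k,l}K_{kl}^2\,\mathbb E\,\sigma_k\sigma_l|\tau_k|^{d-1}|p_k||p_{kl}| .$$

Altogether $G_d\lesssim\sqrt{G_d\Theta}+\Theta+\Xi_d$, so $G_d\lesssim\Theta+\Xi_d$. Cauchy–Schwarz gives $\Xi_3\lesssim\sqrt{G_3S}$, and therefore $G_3\lesssim\Theta$. Cauchy–Schwarz and (15) then give $\Xi_1\lesssim\sqrt{P(S+G_3)}\lesssim\sqrt{\Gamma\Theta}$. This completes Step 2.

*Step 3: $P\lesssim\sqrt{G_1\Gamma}+\alpha\Gamma$.* Fix $k$. Let $P_k$ and $G_{1,k}$ be the parts of $P$ and $G_1$ that contain $p_k^2$, and let $D_k=\mathcal E(\bar u_k)$. Consider the vector field $\xi_l=K_{kl}\sigma_l\bar u_k^{[l]}$.

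Since $|\bar u_k^{[l]}|\le|\bar u_k|+|\partial_l\bar u_k|$, we have $\sum_l\mathbb E\xi_l^2\lesssim P_k+D_k$. Also
$$|\partial_n\xi_l|\lesssim|K_{kl}|\,\sigma_l\,|(\partial_n\bar u_k)^{[l]}|+|K_{ln}||\xi_l| ,$$
so (6) gives $\mathcal E(\xi_l)\lesssim K_{kl}^2D_k+\mathbb E\xi_l^2$. By (13), $\mathbb E(\operatorname{div}\xi)^2\lesssim P_k+D_k$.

By (8) and the product rule,
$$\mathbb E[\tau_k\bar u_k\operatorname{div}\xi]=\sum_lK_{kl}\,\mathbb E\,\sigma_l^2(\bar u_k^{[l]})^2\,\partial_l\tau_k+\sum_lK_{kl}\,\mathbb E\,\sigma_l^2\,\bar u_k^{[l]}\tau_k^{[l]}\,\partial_l\bar u_k .$$
The left side is $O\big(\sqrt{G_{1,k}(P_k+D_k)}\big)$.

For the first sum, use (7), $(\bar u_k^{[l]})^2\ge\frac12\bar u_k^2-(\partial_l\bar u_k)^2$ and $\sigma_k^4\ge1-2\tau_k^2$. These show that it is at least $cP_k-CG_{1,k}-C\alpha^2D_k$ for absolute constants $c,C>0$.

For the second sum, use $|\bar u_k^{[l]}\tau_k^{[l]}|\le|\bar u_k\tau_k|+|\partial_l\bar u_k|+|K_{kl}||\bar u_k|$. This shows that it is $O\big(\sqrt{G_{1,k}D_k}+\alpha(D_k+P_k)\big)$.

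Summing over $k$ and using (14) completes Step 3.

*Conclusion.* For small $\alpha$, Step 3 gives $\Gamma\lesssim S+G_1$. Step 2 then gives $\Gamma\lesssim\Theta$. Step 1 gives $\Theta\lesssim\mathcal B+\alpha\Theta$, so $\Theta\lesssim\mathcal B$ once $\alpha$ is small enough. Together with (14), this proves the lemma. □

The operator $p\mapsto\operatorname{div}\partial p$ is symmetric by (8), and its kernel consists of the constants. So for any $\varphi$ we can solve $\operatorname{div}\partial p=\varphi-\mathbb E\varphi$. For this $p$,
$$\operatorname{Var}\varphi=\mathcal B=\mathbb E[\bar u^T\partial\varphi].\tag{17}$$

### A.4 The spectrum of the covariance

**Lemma 3.** *In an admissible model the following hold.*

*(i) If $K\preceq(1-\gamma)I$ with $\gamma>0$, then $\operatorname{Var}\varphi\lesssim\mathcal E(\varphi)/\gamma$. In particular, $\|\operatorname{Cov}z\|\lesssim1/\gamma$.*

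*(ii) $\|\operatorname{Cov}((I-K)z)\|\lesssim1$ and $\|\operatorname{Cov}(z-\tau)\|\lesssim1$.*

*(iii) For $s\in(0,1]$, let $e_k=s\arctan(\tau_k/s)$. Then $|e_k|\le2s$ and $\|\operatorname{Cov}(z-e)\|\lesssim s^{-2}$.*

*Proof.* We use (17) and Lemma 2 throughout. Let $a$ be a unit vector.

(i) We have $\mathcal B^2\le\mathcal E(\varphi)\sum_k\mathbb Ep_k^2$, and $\sum_k\mathbb Ep_k^2=\mathbb E|u|^2\le H/\gamma\lesssim\mathcal B/\gamma$.

(ii) For $\varphi=a^T(I-K)z$, we use $\mathbb E\bar u=\mathbb Eu$ to get $\mathcal B=\mathbb E\,u^T(I-K)a\le\sqrt{3H}\lesssim\sqrt{\mathcal B}$. Next, $a^T(z-\tau)=\operatorname{div}\xi$ with $\xi_k=a_k\sigma_k$, so the second claim follows from (13) and (7).

(iii) Let $\Psi(\eta)=\tanh\eta-s\arctan(\tanh(\eta)/s)$. By (ii), it suffices to bound the variance of $\varphi=\sum_ka_k\Psi(\eta_k)$. We have
$$\Psi'(\eta_k)=\frac{\sigma_k^2\tau_k^2}{\tau_k^2+s^2}\le\min\{1,|\tau_k|/s\},\qquad|\Psi''(\eta)|\lesssim\frac{\operatorname{sech}^2\eta}s .$$
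Hence $\partial_l[\Psi(\eta_k)]=K_{kl}\Psi'(\eta_k)+O(K_{kl}^2\sigma_k/s)$. By (17) and Cauchy–Schwarz,
$$\mathcal B=\sum_ka_k\,\mathbb E\big[\Psi'(\eta_k)(K\bar u)_k\big]+O(\sqrt P/s).$$
The identity $\sigma_k=\rho_k(1+z_k\tau_k)$ gives $\mathbb E|\bar u-u|^2=G_1$. Therefore $\mathbb E|(I-K)\bar u|^2\lesssim H+G_1$. Writing $K\bar u=\bar u-(I-K)\bar u$, we obtain
$$\mathcal B\lesssim\frac{\sqrt{G_1}}s+\sqrt{H+G_1}+\frac{\sqrt P}s\lesssim\frac{\sqrt{\mathcal B}}s.\qquad\square$$

From now on the spins are split as $z=(x,y)$, where $y$ has $r$ coordinates. Call a model *tame* if it is admissible and the block $K_{xx}$ satisfies $\|K_{xx}\|\le\frac12$. This is a convex condition on $K$.

**Lemma 4.** *In a tame model, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\operatorname{Cov}z$ satisfy $\lambda_i\lesssim\sqrt{r/i}$ for $i\le2r$. Consequently, if $K\preceq(1-\gamma)I$ with $\gamma\in[0,1]$, then*
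$$\sum_{i\le2r}\lambda_i\lesssim r,\qquad\sum_{i\le2r}\lambda_i^2\lesssim r\ell,\qquad\sum_{i\le2r}\lambda_i^3\lesssim r\min\{\sqrt r,1/\gamma\}.\tag{18}$$

*Proof.* Let $\Lambda=(I-K_{xx})^{-1}K_{xy}$, so that $\|\Lambda\|\le4$. The vector $x-\Lambda y=(I-K_{xx})^{-1}((I-K)z)_x$ has bounded covariance by Lemma 3(ii). Write
$$z=\binom{x-\Lambda y}0+\binom\Lambda I(y-e_y)+\binom\Lambda Ie_y .$$
The first two terms have covariance of norm $O(s^{-2})$. The third has covariance of trace $O(rs^2)$. Weyl's inequality gives $\lambda_i\lesssim s^{-2}+rs^2/i$, and we take $s=(i/2r)^{1/4}$. Summing proves (18), where for the last sum we also use $\lambda_i\lesssim1/\gamma$ for $i\le r\gamma^2$. □

### A.5 Bilinear statistics in tame models

Let $\Delta$ be a matrix of the same shape as $K_{xy}$, and put $\delta=\|\Delta\|$.

**Lemma 5.** *In a tame model, $Q=(x-\mathbb Ex)^T\Delta(y-\mathbb Ey)$ satisfies $\operatorname{Var}Q\lesssim r\ell^2\delta^2$.*

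*Proof.* Let $\hat\Delta=\begin{pmatrix}0&\Delta\\\Delta^T&0\end{pmatrix}$. It has norm $\delta$ and rank at most $2r$, and $\partial Q=\hat\Delta(z-\mathbb Ez)$. By (17),
$$\operatorname{Var}Q=\mathcal B=\operatorname{tr}\big(\hat\Delta\operatorname{Cov}(z,\bar u)\big).$$
The function $\bar u$ stays fixed for the rest of the proof.

Let $\Omega=K+2I\succeq0$. Observe $Y_t=t\,\Omega^{1/2}z+Z_t$ for $t\in[0,1]$, where $Z_t$ is an independent Brownian motion. In this proof a subscript $t$ denotes conditioning on the observation up to time $t$. Because $|z|^2$ is constant, the posterior is an Ising model with matrix $(1-t)K$. It is tame, and its matrix is at most $(1-t)I$.

The standard filtering equation is $d\,\mathbb E_t\varphi=\operatorname{Cov}_t(\varphi,z)\,\Omega^{1/2}d\tilde Z_t$, where $\tilde Z$ is a Brownian motion. With $C_t=\operatorname{Cov}_tz$, the law of total covariance and Itô's isometry give
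$$\operatorname{Cov}(z,\bar u)=\mathbb E\operatorname{Cov}_1(z,\bar u)+\int_0^1\mathbb E\big[C_t\,\Omega\operatorname{Cov}_t(z,\bar u)\big]\,dt.\tag{19}$$

Further conditioning reduces expected conditional variances, so $\mathbb E\,\mathcal E_t(\varphi)\le\mathcal E(\varphi)$. Lemma 3(i) and Lemma 2 therefore give
$$\mathbb E\sum_k\operatorname{Var}_t\bar u_k\lesssim\frac1t\sum_k\mathcal E(\bar u_k)\lesssim\frac{\mathcal B}t .$$
By Cauchy–Schwarz,
$$\big|\operatorname{tr}\big(\hat\Delta C_t\Omega\operatorname{Cov}_t(z,\bar u)\big)\big|\le\|\hat\Delta C_t\Omega C_t^{1/2}\|_F\Big(\sum_k\operatorname{Var}_t\bar u_k\Big)^{1/2}.$$
Horn's inequality states that $\|A_1\cdots A_n\|_F^2\le\sum_i\prod_js_i(A_j)^2$, where $s_i$ is the $i$-th largest singular value. Together with (18), it gives
$$\|\hat\Delta C_t\Omega C_t^{1/2}\|_F^2\le9\delta^2\sum_{i\le2r}\lambda_i(C_t)^3\lesssim\delta^2r\min\{\sqrt r,1/t\}.$$
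The posterior at $t=1$ is a product measure. By the same Cauchy–Schwarz argument, the first term of (19) contributes $O(\delta\sqrt{r\mathcal B})$. Hence
$$\mathcal B\lesssim\delta\sqrt{r\mathcal B}\,\Big(1+\int_0^1\sqrt{\min\{\sqrt r,1/t\}/t}\;dt\Big)\lesssim\delta\ell\sqrt{r\mathcal B}.\qquad\square$$

**Lemma 6.** *Let $\pi$ and $\pi'\propto\pi e^\Phi$ both be tame, where $\Phi$ is $x^T\Delta y$ plus an affine function. Put $\mathcal D=\mathbb E_{\pi'}\Phi-\mathbb E_\pi\Phi$. Then $\mathcal D\ge0$ and*
$$\big|\langle\Delta,\operatorname{Cov}_{\pi'}(x,y)-\operatorname{Cov}_\pi(x,y)\rangle\big|\lesssim\delta\ell\sqrt{r\mathcal D},\tag{20}$$
$$|\mathbb E_{\pi'}z-\mathbb E_\pi z|^2\lesssim\sqrt{r\mathcal D}+\mathcal D+r\delta^2.\tag{21}$$

*Proof.* The models $\pi_\vartheta\propto\pi e^{\vartheta\Phi}$ for $\vartheta\in[0,1]$ are tame, and $\mathcal D=\int_0^1\operatorname{Var}_{\pi_\vartheta}\Phi\,d\vartheta$. Unlabelled moments below, and the quantities $K,\tau,\sigma,e$, refer to $\pi_\vartheta$. Write $\tilde x=x-\mathbb Ex$ and $\tilde y=y-\mathbb Ey$.

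The $\vartheta$-derivative of $\langle\Delta,\operatorname{Cov}(x,y)\rangle$ is $\operatorname{Cov}(\tilde x^T\Delta\tilde y,\Phi)$. Lemma 5 and Cauchy–Schwarz give (20).

For (21), we treat $y$ first. For a coordinate $j$ of $y$,
$$\frac d{d\vartheta}\mathbb E[y_j-e_j]=\operatorname{Cov}(y_j-e_j,\Phi)-\mathbb E\frac{\partial e_j}{\partial\vartheta},\qquad\Big|\frac{\partial e_j}{\partial\vartheta}\Big|\le\sigma_j^2|\partial_j\Phi| .$$
Since $\partial_j\Phi$ is a constant plus $(\Delta^T\tilde x)_j$,
$$\mathbb E\,\sigma_j^2|\partial_j\Phi|\le|\mathbb E\,\sigma_j^2\partial_j\Phi|+2\,\mathbb E|(\Delta^T\tilde x)_j| .$$
By (8), $\mathbb E\,\sigma_j^2\partial_j\Phi=\operatorname{Cov}(y_j-\tau_j,\Phi)$. The squares of these numbers sum to $O(\operatorname{Var}\Phi)$ by Lemma 3(ii). Also $\mathbb E|\Delta^T\tilde x|^2\lesssim r\delta^2$ by (18). Using Lemma 3(iii) and integrating over $\vartheta$,
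$$|\mathbb E_{\pi'}y-\mathbb E_\pi y|\lesssim s\sqrt r+\sqrt{\mathcal D}/s+\delta\sqrt r .$$
If $0<\mathcal D\le r$, take $s=(\mathcal D/r)^{1/4}$. If $\mathcal D>r$, use $|y|=\sqrt r$. The case $\mathcal D=0$ is trivial. In all cases $|\mathbb E_{\pi'}y-\mathbb E_\pi y|^2\lesssim\sqrt{r\mathcal D}+r\delta^2$.

Finally, Lemma 3(ii) shows that the $\vartheta$-derivative of $\mathbb E[(I-K_{xx})x-K_{xy}y]$ has norm $O(\sqrt{\operatorname{Var}\Phi}+\delta\sqrt r)$. Along the path, $K_{xx}$ is constant and $K_{xy}$ changes by $\Delta$. Hence
$$|\mathbb E_{\pi'}x-\mathbb E_\pi x|\lesssim|\mathbb E_{\pi'}y-\mathbb E_\pi y|+\sqrt{\mathcal D}+\delta\sqrt r.\qquad\square$$

### A.6 Proof of Theorem 2

The statement is symmetric in the two layers, so assume $J=r$. Put $x=2v-1$, $y=2h-1$, $A=W/4$ and $\Delta=U/4$. The RBM becomes an Ising model $\mu$ with $K_{xy}=A$ and $K_{xx}=K_{yy}=0$. Take $w_0=\alpha$ and $\beta=1+\varepsilon$. Then $\|A\|\le\beta$ and $\|A\|_{\max}\le(\alpha+\varepsilon)/4$.

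Let $Q=(x-\mathbb E_\mu x)^T\Delta(y-\mathbb E_\mu y)$ and $\mu'\propto\mu e^Q$. The function $s\mapsto\log\mathbb E_\mu e^{sQ}$ is convex, so (1) gives
$$R(U;\bar v,\bar h)\le D:=\mathbb E_{\mu'}Q-\mathbb E_\mu Q .$$
Set $t=2\varepsilon+\delta$, and let $t_0\le\alpha/8$ be a small absolute constant.

**The case $t>t_0$.** Given $y$, the spins of $x$ are independent, and $\mathbb E[x\mid y]$ is a $\beta$-Lipschitz function of $y$. Thus $|\mathbb E[x\mid y]-\mathbb Ex|\le2\beta\sqrt r$ and $|\mathbb E[Q\mid y]|\le4\beta r\delta$. Hoeffding's lemma, applied conditionally on $y$, gives $R\le2r\delta^2+8\beta r\delta$. In this case $\beta\lesssim\varepsilon+\delta$, so (2) follows.

**The case $t\le t_0$.** We proceed in three steps.

*Step 1: a mixture of tame models.* Let $N=(A^T\ \ I)$, which has $r$ rows, and put $\Omega=tN^TN$. Then $\|\Omega\|\lesssim t$. Draw $z\sim\mu$, $z'\sim\mu'$ and $Z\sim\mathcal N(0,I_r)$ independently. Let $\pi$ be the posterior law of $z$ given $\sqrt t\,Nz+Z$, and let $\pi'$ be the posterior law of $z'$ given $\sqrt t\,Nz'+Z$. Then $\mathbb E\pi=\mu$ and $\mathbb E\pi'=\mu'$.

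Both posteriors are Ising models. Their blocks are
$$K_{xx}=-t\big(AA^T-\operatorname{diag}(AA^T)\big),\qquad K_{yy}=0,$$
with $K_{xy}=(1-t)A$ for $\pi$ and $K_{xy}=(1-t)A+\Delta$ for $\pi'$. At a unit vector $(\xi_1,\xi_2)$, the quadratic form of either matrix is at most
$$-t|A^T\xi_1|^2+t\beta^2|\xi_1|^2+(1-t)\big(|A^T\xi_1|^2+|\xi_2|^2\big)+\delta\le(1-t)\beta^2+\delta\le1 .$$
The last inequality uses $(1-2\varepsilon)(1+\varepsilon)^2\le1$. Moreover $\|K_{xx}\|\le t\beta^2\le\frac12$, $\|K\|\le t\beta^2+\beta+\delta\le2$, and $\|K\|_{\max}\le\alpha$. So both posteriors are tame, whatever the observation.

Let $m,m'$ be the means of $\mu,\mu'$, and let $a,a'$ be the random means of $\pi,\pi'$. Put $V=\mathbb E|a-m|^2$ and $V'=\mathbb E|a'-m'|^2$.

The two observations share $Z$. Hence, as a function of a configuration $\omega$,
$$\log\frac{\pi'}\pi(\omega)=Q(\omega)+\omega^T\Omega(z'-z)+\text{const}.$$
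So Lemma 6 applies, with $\mathcal D=\mathbb E_{\pi'}Q-\mathbb E_\pi Q+(a'-a)^T\Omega(z'-z)$.

Since $a$ is a conditional expectation of $z$, we have $\mathbb E\,a^T\Omega z=\mathbb E\,a^T\Omega a$. Since $a$ is independent of $z'$, we have $\mathbb E\,a^T\Omega z'=m^T\Omega m'$. The analogous identities hold for $a'$. With $|\xi|_\Omega^2=\xi^T\Omega\xi$, it follows that
$$\bar{\mathcal D}:=\mathbb E\mathcal D=D+\mathbb E|a-m|_\Omega^2+\mathbb E|a'-m'|_\Omega^2+|m'-m|_\Omega^2.\tag{22}$$

*Step 2: $V,V'\lesssim rt\ell$.* Regard $a$ as a function $a(z,Z)$. Its Jacobian in $Z$ is $\sqrt t\,(\operatorname{Cov}\pi)N^T$, whose squared Frobenius norm is $O(rt\ell)$ by (18). Let $z''$ be an independent copy of $z$. The law of total variance and the Gaussian Poincaré inequality give
$$V\lesssim rt\ell+\mathbb E|a(z,Z)-a(z'',Z)|^2 .$$
The two posteriors on the right differ only in their fields. The computation of (22) shows that their expected $\mathcal D$ is $2\,\mathbb E|a-m|_\Omega^2\lesssim tV$. Applying (21) with $\Delta=0$ and Jensen's inequality,
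$$V\lesssim rt\ell+\sqrt{rtV}+tV .$$
For small $t_0$ this gives $V\lesssim rt\ell$. The same argument applies to $\mu'$.

*Step 3: bounding $D$.* By (21) and Jensen's inequality,
$$|m'-m|^2\le\mathbb E|a'-a|^2\lesssim\sqrt{r\bar{\mathcal D}}+\bar{\mathcal D}+r\delta^2.\tag{23}$$
Insert (23) and Step 2 into (22), and use $\delta\le t\le t_0$. This gives $\bar{\mathcal D}\lesssim D+rt^2\ell+t\sqrt{r\bar{\mathcal D}}+t\bar{\mathcal D}$, and so
$$\bar{\mathcal D}\lesssim D+rt^2\ell.\tag{24}$$
On the other hand,
$$D=\mathbb E\big\langle\Delta,\operatorname{Cov}_{\pi'}(x,y)-\operatorname{Cov}_\pi(x,y)\big\rangle+\mathbb E[Q(a')-Q(a)].$$
Since $|Q(\xi)|\le\delta|\xi-m|^2$ for every $\xi$, the last term is $O\big(\delta(V+V'+|m'-m|^2)\big)$. By (20), Step 2, (23) and (24),
$$D\lesssim\delta\ell\sqrt{r\bar{\mathcal D}}+\delta rt\ell+\delta\bar{\mathcal D}\lesssim\delta\ell\sqrt{rD}+\delta rt\ell^{3/2}+\delta D .$$
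For small $t_0$, this gives $D\lesssim r\ell^2\delta^2+r\ell^{3/2}t\delta$. Since $t=2\varepsilon+\delta$, (2) follows.

**The quadratic bound.** Let $U\neq0$, $X=Q-\mathbb E_\mu Q$ and $\kappa=(\sqrt r\,\ell+r\varepsilon\ell^{3/2})\|U\|$. Applying (2) to $\pm U/\kappa$ gives $\mathbb Ee^{|X|/\kappa}\lesssim1$.

If $\kappa\le1$, then
$$\mathbb Ee^X\le1+\sum_{n\ge2}\frac{\mathbb E|X|^n}{n!}\le1+\kappa^2\,\mathbb Ee^{|X|/\kappa},$$
so $R\lesssim\kappa^2$. If $\kappa>1$, then (2) gives $R\lesssim\kappa^2+\kappa\lesssim\kappa^2$ directly.

The alternative $L=MJ$ follows from Hoeffding's lemma, because $|Q|\le\sqrt{MJ}\,\|U\|$. This proves (3). □

### A.7 Proof of Corollary 1

We first show that $\|\operatorname{Cov}_\mu z\|\lesssim\chi$ for all biases. Use Section A.6 with $\Delta=0$.

If $2\varepsilon\le t_0$, then $\operatorname{Cov}_\mu z=\mathbb E\operatorname{Cov}\pi+\operatorname{Cov}a$. This has norm $O(\sqrt r+r\varepsilon\ell)$ by Lemma 4 and Step 2. If in addition $\gamma>0$, then $\mu$ is itself admissible, and Lemma 3(i) gives the bound $O(1/\gamma)$.

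If $2\varepsilon>t_0$, then $\|\operatorname{Cov}y\|\le r$. Conditioning on $y$ gives $\|\operatorname{Cov}x\|\le1+4\beta^2r$. Both bounds are $O(\chi)$.

A linear tilt changes only the biases. Therefore $\log\mathbb Ee^{\xi^T(z-\mathbb Ez)}\lesssim\chi|\xi|^2$ for every $\xi$. Up to a constant, the statistic in (1) equals $Q+\xi^T(z-\mathbb Ez)$ with
$$|\xi|^2\le\|U\|^2\big(|v_0-\bar v|^2+|h_0-\bar h|^2\big).$$
Cauchy–Schwarz and (3) finish the proof. □

## B Proof of Theorem 3

Assume $J=r$, and use the spin variables of Section A.6 with zero external field. All means then vanish. Letting the step tend to zero in (1) shows that $L'\ge\frac1{16}\operatorname{Var}(x^T\Delta y)$ whenever $\|\Delta\|=1$.

Taking $A=0$ and $\Delta$ a rectangular identity matrix gives variance $r$. It remains to find a model with variance $\gtrsim\min\{MJ,r^2\varepsilon^2\}$ when $\varepsilon>0$. The better of the two models then proves the theorem.

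Put
$$m=\lfloor M/2\rfloor,\qquad n=\lfloor J/2\rfloor,\qquad\epsilon_1=\min\{\varepsilon,1\},\qquad\beta=\min\{1+\varepsilon,\,2\sqrt{m/n}\}.$$
Then $\beta\ge1+\epsilon_1$. Let $A$ consist of two disjoint $m\times n$ blocks with constant entry $a=\beta/\sqrt{mn}\le2/n$. This gives $\|W\|=4\beta$ and $\|W\|_{\max}\le24/r$.

Let $X$ and $Y$ be the sums of the visible and hidden spins in one block. The law of $Y$ is symmetric, with
$$\Pr(Y=s)\propto\binom n{(n+s)/2}\cosh^m(as).$$
Let $1\le k\le n/2$ have the appropriate parity. We use $\tanh u\ge u-u^3/3$ for $u\ge0$, and $\operatorname{artanh}u\le u+u^3$ for $0\le u\le\frac12$. These give
$$\log\frac{\Pr(Y=k+1)}{\Pr(Y=k-1)}=\log\frac{n+1-k}{n+1+k}+m\int_{k-1}^{k+1}a\tanh(as)\,ds\ge\frac{2k}n\Big[\beta^2\Big(1-\frac{6k^2}{n^2}\Big)-1-\frac{k^2}{n^2}\Big].$$
The bracket is positive for $k\le n\sqrt{\epsilon_1}/4$. So the probabilities increase with $|s|$ on this range.

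If $n\sqrt{\epsilon_1}$ exceeds a large absolute constant, this monotonicity gives $\Pr(|Y|\ge n\sqrt{\epsilon_1}/8)\ge\frac13$. Otherwise we use $\Pr(Y\ne0)\ge\frac12$, which holds because the factor $\cosh^m(as)$ is smallest at $s=0$. In both cases, $|Y|\gtrsim n\sqrt{\epsilon_1}$ with probability at least $\frac13$.

Since $\mathbb E[X\mid y]=m\tanh(aY)$, we obtain
$$\frac{\mathbb EY^2}n\gtrsim n\epsilon_1,\qquad\frac{\mathbb EX^2}m\gtrsim\min\{m,\ \beta^2n\epsilon_1\}.$$
Finally, choose $\Delta$ of rank one and unit norm with $x^T\Delta y=X_1Y_2/\sqrt{mn}$, where the subscripts label the two blocks. The blocks are independent, so
$$\operatorname{Var}(x^T\Delta y)\gtrsim\min\{mn\epsilon_1,\ \beta^2n^2\epsilon_1^2\}\gtrsim\min\{MJ,\ r^2\varepsilon^2\}.\qquad\square$$
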